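# Trace Inflation in Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Removing edges from a Gaussian graphical model can increase the trace and the diagonal entries of the maximum likelihood precision matrix. We determine the worst-case factor for every graph. It is always an integer, the largest rank in a certain family of sparse positive semidefinite matrices. At a vertex of a chordal graph it counts the maximal cliques through that vertex, while on a cycle of length $p$ it equals $p-2$. For graphs of bounded degree, it stays bounded exactly when the prime components have bounded size. This rests on a new fact about the cone of sparse positive semidefinite matrices: two vertices lie in the support of a common extreme ray if and only if no clique separates them.

## 1 Introduction

A Gaussian graphical model [4, 12] requires the precision matrix of $X=(X_1,\ldots,X_p)^T$ to vanish at the non-edges of a graph $G$. Given a sample or population covariance matrix $S$, the model is fitted by maximizing
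$$\log\det\Theta-\operatorname{tr}(S\Theta)\tag{1}$$
under this constraint. We write $\Theta_G(S)$ for the maximizer.

Procedures that search or average over graphs must compare the fits of nested graphs $G\subset G'$. The determinant is monotone, $\det\Theta_G(S)\le\det\Theta_{G'}(S)$, because $\Theta_G(S)^{-1}$ is a maximum determinant completion [4, 7]. Liu [14] proves an oracle inequality for graphical exponential screening, assuming that the largest trace in a dictionary of such fits is $O_P(p)$. In discussing this assumption, he states without proof that the trace is monotone as well, so that the densest graph attains the maximum. This fails already for the path $G$ with edges $12$ and $23$:
$$S=\begin{pmatrix}1&1/2&1/3\\1/2&1&1/2\\1/3&1/2&1\end{pmatrix},\qquad \operatorname{tr}\Theta_G(S)=\frac{13}{3}>\frac{43}{10}=\operatorname{tr}S^{-1}.$$

How large can the inflation be? The question has a direct statistical meaning. The number $1/\Theta_G(S)_{ii}$ is the variance of $X_i$ given the other variables, as reported by the fitted model. The true value under $S$ is $1/(S^{-1})_{ii}$. Inflation therefore means that the sparse model claims to predict $X_i$ more accurately than any predictor can.

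The identity $\operatorname{tr}(S\Theta_G(S))=p$ gives $\Theta_G(S)\preceq pS^{-1}$, and we know of no earlier general bound that reflects the graph. Jog and Loh [9] study a different cost of omitting edges, the Kullback–Leibler divergence. Frydenberg [6] characterizes when fitting commutes with marginalization.

The closest work concerns the cone of positive semidefinite matrices that vanish at the non-edges of $G$. The largest rank of an extreme ray of this cone is the *sparsity order* $\operatorname{ord}(G)$. Agler et al. [1] show that it equals $1$ exactly for chordal graphs, and that it equals $p-2$ for the cycle. Helton et al. [8] reduce it to graphs without clique separators. Laurent [10] characterizes order at most $2$, and Solus et al. [16] compute the order of series-parallel graphs. Laurent et al. [11] study the algebraic boundary of the dual body.

We give an exact rank formula for the worst-case inflation on every graph. We then determine which pairs of vertices share an extreme ray. Together, these results characterize the bounded-degree classes with bounded inflation, and also those with bounded sparsity order. We further identify all pairs $G\subset G'$ for which the trace is monotone.

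Section 2 defines the inflation factor, and Section 3 states the general results. Section 4 evaluates the factor on particular graphs, and Section 5 concludes. The proofs are in the Appendix.

## 2 The Inflation Factor

### 2.1 Notations and preliminaries

Let $\mathcal L_G$ be the space of real symmetric matrices whose off-diagonal entries vanish at the non-edges of $G$. Let $\mathcal P_G$ be the cone of its positive semidefinite elements. The *support* of $A\in\mathcal P_G$ is $\{j:A_{jj}>0\}$. We put $\langle A,B\rangle=\operatorname{tr}(AB)$. For $S\succ0$, the fit $\Theta_G(S)$ is the unique positive definite $\Theta\in\mathcal L_G$ satisfying
$$\Theta^{-1}-S\in\mathcal L_G^\perp.\tag{2}$$

For a vertex set $U$, let $N(U)$ be the set of vertices outside $U$ with a neighbor in $U$, and let $N[U]=U\cup N(U)$. Cliques need not be maximal and may be empty. Two vertices are *inseparable* if no clique that avoids both meets every path between them. Equal or adjacent vertices are thus inseparable. Let $W_i$ be the set of vertices inseparable from $i$.

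A graph is *prime* if all its pairs of vertices are inseparable. The maximal prime induced subgraphs of $G$ are its *prime components* [13]. Two vertices are inseparable exactly when they share a prime component, as one sees by splitting $G$ repeatedly along clique separators.

### 2.2 Inflation and anchored matrices

**Definition 2.1.** The *inflation factors* of $G$ are
$$\rho_i(G)=\sup_{S\succ0}\frac{\Theta_G(S)_{ii}}{(S^{-1})_{ii}},\qquad \rho(G)=\max_i\rho_i(G).$$

The ratio in this definition does not depend on the units of the variables.

**Definition 2.2.** A matrix $A\in\mathcal P_G$ is *anchored at $i$* if every nonzero $B\in\mathcal P_G$ with $B\preceq A$ has $B_{ii}>0$.

By rescaling $B$, one may replace the condition $B\preceq A$ by $\operatorname{range}B\subset\operatorname{range}A$. A generator of an extreme ray is anchored at every vertex of its support. Anchored matrices need not be extreme: the Laplacian of a star is anchored at the center.

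## 3 Theoretical Properties

Our first result expresses the supremum in Definition 2.1 as a rank.

**Theorem 3.1.** *For every graph $G$ and vertex $i$,*
$$\rho_i(G)=\max\{\operatorname{rank}A:\ A\in\mathcal P_G\text{ is anchored at }i\}.$$

In particular, $\rho_i(G)$ is an integer and $\rho(G)\ge\operatorname{ord}(G)$. Padding with zeros shows that $\rho_i$ cannot increase on passing to an induced subgraph containing $i$.

The same integer answers the question about traces.

**Proposition 3.1.** *Let $G\subset G'$ have the same vertices. Whenever $\Theta_{G'}(S)$ exists, even for singular $S$,*
$$\operatorname{tr}\Theta_G(S)\le\rho(G)\operatorname{tr}\Theta_{G'}(S).\tag{3}$$
*The constant is best possible if some vertex $i$ with $\rho_i(G)=\rho(G)$ has pairwise adjacent neighbors in $G'$. This includes the case where $G'$ is complete.*

Thus, if the graphs $G_m$ of a dictionary lie in a common graph $G'$, their traces are controlled by that of $G'$ up to the factor $\max_m\rho(G_m)$. This corrects the remark in [14]. The oracle inequality there takes the trace bound as a hypothesis and is unaffected.

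To see when the factor is bounded, we need to know how far an extreme ray can reach.

**Theorem 3.2.** *Two distinct vertices lie in the support of a common extreme ray of $\mathcal P_G$ if and only if they are inseparable.*

The "only if" part is the known behavior under clique sums [8]. The "if" part does not follow from the extreme rays carried by chordless cycles. For example, replace each vertex of a long path by two non-adjacent copies, and join consecutive pairs completely. The result is prime, but all its chordless cycles have length four.

Let $D(G)$ be the largest distance between two inseparable vertices.

**Theorem 3.3.** *For every vertex $i$,*
$$\max_{q\in W_i}\operatorname{dist}(i,q)\le\rho_i(G)\le|W_i|.$$
*If $G$ has maximum degree $\Delta$, then*
$$D(G)\le\operatorname{ord}(G)\le\rho(G)\le1+\Delta+\cdots+\Delta^{D(G)}.$$
*Consequently, for a class of graphs of bounded degree, the following are equivalent:*

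1. *the inflation factors are bounded;*
2. *the sparsity orders are bounded;*
3. *the prime components have bounded size.*

Finally, we determine when (3) holds with constant one.

**Proposition 3.2.** *Let $G\subset G'$ have the same vertices. Then $\operatorname{tr}\Theta_G(S)\le\operatorname{tr}\Theta_{G'}(S)$ for all $S\succ0$ if and only if every connected component $U$ of $G$ has the following property: any two distinct vertices of $U$ that are joined in $G'$ by a path with no interior vertex in $U$ are adjacent in $G$.*

A single edge counts as such a path. Hence, for connected $G$, monotonicity fails for every $G'\ne G$. The sufficiency of the condition is an instance of collapsibility [6].

## 4 Examples

### 4.1 Chordal graphs

**Proposition 4.1.** *If $G$ is chordal, then $\rho_i(G)$ is the number of maximal cliques containing $i$.*

In the worst case, all these cliques carry the same information about $X_i$, and the fit counts it once for each clique. The "AR" and "Hub" graphs simulated in [14] have $\rho(G)=2$ and $\rho(G)=9$, respectively.

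### 4.2 Regular graphs

**Proposition 4.2.** *If $G$ is $d$-regular and $d$-connected with $d\ge2$, then $p-d\le\rho_i(G)\le p-2$ for every $i$.*

The cycle therefore has $\rho_i(G)=p-2$, and the two-dimensional discrete torus has $\rho_i(G)\ge p-4$. These sparse graphs nearly attain the general bound $p$.

Now let $G$ be a cycle with $p\ge4$, and obtain $G'$ by joining the two neighbors of one vertex. By Proposition 3.1, deleting this single chord can multiply the trace by a factor arbitrarily close to $p-2$. Such examples are necessarily ill-conditioned, since $\operatorname{tr}(S\Theta_G(S))=p$ bounds every trace ratio by the condition number of $S$.

## 5 Conclusion

The worst-case inflation of a fitted precision matrix is the largest rank of an anchored matrix. For graphs of bounded degree, it is bounded exactly when clique separators cut the graph into pieces of bounded size. We have not determined its order of growth on all such graphs. On a prime graph of bounded degree, Theorem 3.3 places it between $c\log p$ and $p$. Proposition 4.2 suggests that linear growth may always hold, and we leave this open.

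## A Appendix

### A.1 Proof of Theorem 3.1

*Upper bound.* Fix $S\succ0$ and $0<t<1/(S^{-1})_{ii}$, so that $S\succ te_ie_i^T$. Put
$$\Theta=\Theta_G(S),\qquad M=\Theta^{1/2},\qquad v=Me_i,\qquad \mathcal L=M^{-1}\mathcal L_GM^{-1}.$$
Then $I\in\mathcal L$, and (2) gives $I-MSM\in\mathcal L^\perp$. The set of symmetric matrices
$$\mathcal Z=\{Z:\ Z\prec I,\ Z-tvv^T\in\mathcal L^\perp\}$$
therefore contains $I-MSM+tvv^T$. Since $I\in\mathcal L$, every $Z\in\mathcal Z$ satisfies
$$\operatorname{tr}Z=t\|v\|^2=t\Theta_{ii}.\tag{4}$$
In particular, $\mathcal Z$ is bounded.

Let $\phi(x)=\max(x,0)^2/(1-x)$ for $x<1$. This function is nonnegative and continuously differentiable, and it tends to infinity at $1$. Hence $\operatorname{tr}\phi(Z)$ attains its minimum over $\mathcal Z$ at some $Z$. The set $\mathcal Z$ is open in an affine translate of $\mathcal L^\perp$, so the gradient $\phi'(Z)$ lies in $\mathcal L$.

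The derivative $\phi'$ vanishes on $(-\infty,0]$ and is positive on $(0,1)$. Thus $\phi'(Z)\succeq0$, and its range is the span $E$ of the eigenvectors of $Z$ with positive eigenvalues. Put $A=M\phi'(Z)M\in\mathcal P_G$.

Suppose $0\ne B\in\mathcal P_G$ and $B\preceq A$. Then $\widetilde B=M^{-1}BM^{-1}$ lies in $\mathcal L$ and has range in $E$. Consequently,
$$tB_{ii}=\langle\widetilde B,tvv^T\rangle=\langle\widetilde B,Z\rangle>0,$$
so $A$ is anchored at $i$. All eigenvalues of $Z$ are below $1$, so (4) gives
$$t\Theta_{ii}\le\dim E=\operatorname{rank}A.$$
Letting $t$ increase to $1/(S^{-1})_{ii}$ proves the upper bound.

*Lower bound.* Let $A$ be anchored at $i$ and have rank $r$. Let $P$ be the orthogonal projection onto $\ker A$, and put $S_t=P+te_ie_i^T$ for $t>0$.

Every nonzero $B\in\mathcal P_G$ has $\langle B,S_t\rangle>0$. Indeed, $\langle B,P\rangle=0$ forces $\operatorname{range}B\subset\operatorname{range}A$, and then $B_{ii}>0$. By compactness, there is $c>0$ such that $\langle B,S\rangle\ge c\operatorname{tr}B$ for all $B\in\mathcal P_G$ and all $S$ near $S_t$. So (1) has a unique maximizer $\Theta_G(S)$ for these $S$, and it depends continuously on $S$.

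Since $S_t+\varepsilon I\succeq te_ie_i^T$, we have $((S_t+\varepsilon I)^{-1})_{ii}\le1/t$. Applying Definition 2.1 and letting $\varepsilon\to0$ gives
$$\Theta_G(S_t)_{ii}\le\rho_i(G)/t.$$
Let $g(t)$ be the maximum of (1) at $S=S_t$. The envelope theorem gives $g'(t)=-\Theta_G(S_t)_{ii}$. Hence
$$g(t)\le g(1)+\rho_i(G)\log(1/t),\qquad 0<t<1.$$
On the other hand, evaluating (1) at $\Theta=I+A/t$ yields
$$g(t)\ge\log\det(I+A/t)-\operatorname{tr}P-t-A_{ii}=r\log(1/t)+O(1).$$
Letting $t\to0$ shows that $r\le\rho_i(G)$. ∎

### A.2 Proof of Proposition 3.1

The matrix $S'=\Theta_{G'}(S)^{-1}$ is positive definite and agrees with $S$ on the diagonal and on the edges of $G'$. Hence $\Theta_G(S)=\Theta_G(S')$, and
$$\Theta_G(S)_{jj}\le\rho_j(G)\,\Theta_{G'}(S)_{jj}.$$
Summing over $j$ gives (3).

Suppose the neighbors of $i$ in $G'$ form a clique, and let $0\ne A\in\mathcal P_{G'}$ be anchored at $i$. The matrix $A-Ae_ie_i^TA/A_{ii}$ lies in $\mathcal P_{G'}$, is dominated by $A$, and has $(i,i)$ entry zero. It therefore vanishes. By Theorem 3.1, $\rho_i(G')=1$, that is, $\Theta_{G'}(S)_{ii}\le(S^{-1})_{ii}$. So $\Theta_G(S)_{ii}/\Theta_{G'}(S)_{ii}$ comes arbitrarily close to $\rho_i(G)$.

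Let $\Lambda$ be the identity matrix with its $i$th diagonal entry replaced by $\delta>0$. By (2), $\Theta_G(\Lambda S\Lambda)=\Lambda^{-1}\Theta_G(S)\Lambda^{-1}$, and likewise for $G'$. Thus
$$\lim_{\delta\to0}\frac{\operatorname{tr}\Theta_G(\Lambda S\Lambda)}{\operatorname{tr}\Theta_{G'}(\Lambda S\Lambda)}=\frac{\Theta_G(S)_{ii}}{\Theta_{G'}(S)_{ii}},\tag{5}$$
which proves sharpness. ∎

### A.3 Proof of Theorem 3.2

We say that a set $C$ *cuts off* a set $U$ from a vertex $q$ if $q\notin C$ and $C$ meets every path from $q$ to $U$. The set $C$ may contain vertices of $U$. The first lemma is essentially Duchet's result on minimal path convexity [5], and we include a proof.

**Lemma A.1.** *Let $q$ be a vertex of a graph $H$, and compute $W_q$ in $H$.*

*(a) For each component $R$ of $H-W_q$, the set $N(R)$ is a clique avoiding $q$.*

*(b) If $q\notin U$ and no clique cuts off $U$ from $q$, then $U$ contains non-adjacent vertices $a\ne b$ such that no clique cuts off $\{a,b\}$ from $q$.*

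*Proof.* (a) Consider the connected sets $R$ such that $N(R)$ is a clique and $q\notin N[R]$. Their union is the complement of $W_q$. Suppose two of them, $R_1$ and $R_2$, intersect or are joined by an edge, and $R_2\not\subset R_1$. Then $R_2$ meets the clique $N(R_1)$, so $N(R_1)\subset N[R_2]$ and $N(R_1\cup R_2)\subset N(R_2)$. Thus $R_1\cup R_2$ is again such a set. The maximal such sets are therefore the components of $H-W_q$.

(b) For $v\in U\cap W_q$, put $R_v=\emptyset$ and $g(v)=\{v\}$. For the other $v\in U$, let $R_v$ be the component of $H-W_q$ containing $v$, and put $g(v)=N(R_v)$. In both cases $g(v)$ is a clique in $W_q$ that cuts off $v$ from $q$.

Suppose a clique $C$ cuts off $\{v,w\}\subset U$. If $C$ misses $R_v$, then $g(v)\subset C$. Otherwise, inseparability would give a path avoiding $C$ from $q$ to a vertex of $g(v)$, and we could continue through $R_v$ to $v$.

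It follows that $g(v)\cup g(w)$ is a clique. This is immediate if $C$ misses both $R_v$ and $R_w$. If $C$ meets $R_v$, say, then $C\subset R_v\cup g(v)$. In that case either $R_w=R_v$, or $C$ misses $R_w$ and $g(w)\subset C\cap W_q\subset g(v)$.

If every pair in $U$ could be cut off by a clique, then $\bigcup_{v\in U}g(v)$ would be a clique cutting off $U$. So some pair cannot be cut off. This pair is not itself a clique. ∎

The next lemma drives the induction. We write $H/ay$ for the graph obtained by contracting the edge $ay$, and we keep the name $a$ for the new vertex.

**Lemma A.2.** *Let $a,b,q$ be distinct vertices of $H$ such that no clique cuts off $\{a,b\}$ from $q$. Suppose that $P_a=N(a)\setminus N(b)$ and $P_b=N(b)\setminus N(a)$ are both nonempty. Then, after possibly exchanging $a$ and $b$, there is $y\in P_a\setminus\{q\}$ such that no clique of $H/ay$ cuts off $\{a,b\}$ from $q$.*

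*Proof.* Note that $a$ and $b$ are non-adjacent. Suppose the conclusion fails.

For each $y\in P_a\setminus\{q\}$, fix a clique of $H/ay$ that cuts off $\{a,b\}$. It contains the contracted vertex, since otherwise it would be a clique cutting off $\{a,b\}$ in $H$. Its preimage is therefore $T_y=C_y\cup\{a,y\}$, where $C_y$ is a clique of $H-\{a,y\}$ whose vertices are each adjacent to $a$ or to $y$. In particular, $b\notin T_y$. Let $K_y$ be the component of $q$ in $H-T_y$. Since $b\notin K_y\cup T_y$,
$$K_y\cap N[b]=\emptyset.\tag{6}$$
Symmetrically, each $y'\in P_b\setminus\{q\}$ gives $T_{y'}=C_{y'}\cup\{b,y'\}$ and $K_{y'}$, with $a\notin T_{y'}$ and
$$K_{y'}\cap N[a]=\emptyset.\tag{7}$$
If $q$ belonged to $P_a$, any $y'\in P_b$ would violate (7). By symmetry, $q\notin P_a\cup P_b$.

Take any $y\in P_a$ and $y'\in P_b$, and abbreviate the associated sets by $T,C,K$ and $T',C',K'$. We claim that $T$ meets $K'$. If not, then $K'\subset K$, and
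$$N(K')\subset T'\cap(K\cup T)\subset C'\cup\{y'\}.$$
The set $N(K')$ cuts off $\{a,b\}$, so it is not a clique. It therefore contains $y'$ and some $c'\in C'$ not adjacent to $y'$. Then $c'$ and $y'$ are both neighbors of $b$. Hence neither lies in $K$, by (6), and neither equals $a$ or $y$. So both lie in the clique $C$, a contradiction.

Choose $c\in T\cap K'$. By (7), $c$ lies in $C$ and is adjacent to $y$. Thus
$$C\cup\{y\}\subset N[c]\subset K'\cup T'.\tag{8}$$
By (7), $y\notin K'$, and clearly $y\notin\{b,y'\}$. So $y\in C'$. As $y$ is not adjacent to $b$, it is adjacent to $y'$.

This argument applies to every pair $y,y'$, and also with the two sides exchanged. Hence $P_a\subset C'$, $P_b\subset C$, and every vertex of $P_a$ is adjacent to every vertex of $P_b$. Consequently,
$$Q=P_a\cup P_b\cup(C\cap C')$$
is a clique avoiding $q$.

Consider an edge $su$ with $s\in(K\cup K')\setminus Q$ and $u\notin K\cup K'$. By symmetry, assume $s\in K$, so that $u\in T$. There are three cases.

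- If $u=a$, then (6) gives $s\in P_a\subset Q$, which is excluded.
- If $u=y$, then $u\in Q$.
- If $u\in C$, then (8) gives $u\in T'\setminus\{b\}=C'\cup\{y'\}$, so $u\in Q$.

A path from $q$ that avoids $Q$ thus never leaves $K\cup K'$. This set contains neither $a$ nor $b$, so $Q$ cuts off $\{a,b\}$, a contradiction. ∎

**Lemma A.3.** *A matrix $A\in\mathcal P_G$ anchored at $i$ is supported in $W_i$.*

*Proof.* Write $A$ as the Gram matrix of vectors $u_j$. Let $R$ be a component of $G-W_i$, and let $\Pi$ be the orthogonal projection onto the span of $\{u_j:j\in R\}$. The Gram matrix $B$ of the vectors $\Pi u_j$ satisfies $B\preceq A$. It agrees with $A$ in the rows indexed by $R$, and it is supported in $N[R]$. By Lemma A.1(a), $N(R)$ is a clique avoiding $i$. So $B\in\mathcal P_G$ and $B_{ii}=0$. Hence $B=0$, and $u_j=0$ for $j\in R$. ∎

*Proof of the theorem.* An extreme ray with $i$ in its support is anchored at $i$. Lemma A.3 therefore gives the "only if" part.

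For the converse, call $i$ and $q$ *tied* if they lie in the support of a common extreme ray. We regard $\mathcal P_{G-i}$ and $\mathcal P_{G-q}$ as subcones of $\mathcal P_G$ by padding with zeros. Every element of $\mathcal P_G$ is a sum of extreme elements, so $i$ and $q$ are tied exactly when
$$\mathcal P_G\ne\mathcal P_{G-i}+\mathcal P_{G-q}.\tag{9}$$

We also use the dual form of (9). A symmetric matrix $Y$ is *realizable* on a graph if there are vectors $x_j$ with $x_j^Tx_k=Y_{jk}$ whenever $j=k$ is a vertex or $jk$ is an edge. The matrices realizable on $G$ form a convex cone, which is closed because the lengths of the vectors are prescribed. Its dual is $\mathcal P_G$. The right side of (9) is closed too, being a sum of closed cones of positive semidefinite matrices. By the bipolar theorem, (9) holds exactly when there is a *witness*: a matrix realizable on $G-i$ and on $G-q$, but not on $G$.

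We show that inseparable vertices $i\ne q$ are tied, by induction on the total number of vertices and edges. If they are adjacent, the ray of $(e_i+e_q)(e_i+e_q)^T$ works. Otherwise put $H=G-i$. No clique of $H$ cuts off $N_G(i)$ from $q$. By Lemma A.1(b), the same holds for some non-adjacent pair $a,b\in N_G(i)$.

*Case 1: $i$ has a third neighbor $s$.* After deleting the edge $is$, the vertices $i$ and $q$ are still inseparable. By induction, the smaller graph has a witness $Y$. Take a realization $(x_j)$ of $Y$ on the smaller graph with $q$ removed, and reset $Y_{is}=Y_{si}=x_i^Tx_s$. The result is a witness for $G$.

*Case 2: $N_G(i)=\{a,b\}$, and neither of $N_H(a),N_H(b)$ contains the other.* By Lemma A.2, we may assume that $i$ and $q$ are inseparable in $G/ay$ for some $y\notin\{i,q\}$. By induction, $G/ay$ has a witness $\bar Y$. We lift it by duplicating the contracted vertex, a standard device in completion problems (compare [2]). Let $\pi$ be the contraction map, and put $Y_{jk}=\bar Y_{\pi(j)\pi(k)}$.

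The two realizations of $\bar Y$ pull back to realizations of $Y$ on $G-i$ and $G-q$. A realization on $G$ would satisfy
$$\|x_a-x_y\|^2=Y_{aa}-2Y_{ay}+Y_{yy}=0,$$
and would therefore realize $\bar Y$ on $G/ay$. So $Y$ is a witness for $G$.

*Case 3: $N_G(i)=\{a,b\}$ and, say, $N_H(b)\subset N_H(a)$.* Let $H^+$ be $H$ with the edge $ab$ added. A clique of $H^+$ avoiding $b$ and $q$ is a clique of $H$, so some path from $q$ to $\{a,b\}$ avoids it. Hence $b$ and $q$ are inseparable in $H^+$. By induction, $\mathcal P_{H^+}$ has an extreme element $A$ with $A_{bb}>0$ and $A_{qq}>0$.

Because $N_H(b)\subset N_H(a)$, the map
$$A\longmapsto(I+te_ae_b^T)A(I+te_be_a^T)$$
is a linear automorphism of $\mathcal P_{H^+}$ for every real $t$. It fixes $A_{bb}$ and $A_{qq}$, and it adds $tA_{bb}$ to $A_{ab}$. We may therefore assume $A_{ab}=-1$. Put $z=e_i+e_a+e_b$. Then $A+zz^T\in\mathcal P_G$.

Suppose $A+zz^T=B+B'$ with $B\in\mathcal P_{G-i}$ and $B'\in\mathcal P_{G-q}$. The $i$th column of $B'$ is $z$, and $B'_{ii}=1$, so $B'\succeq zz^T$. Thus $A=B+(B'-zz^T)$ is a decomposition within $\mathcal P_{H^+}$. By extremality, $B$ is a multiple of $A$, and $B_{ab}=0$ forces $B=0$. But then $B'_{qq}=A_{qq}>0$, a contradiction. So (9) holds. ∎

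### A.4 Proof of Theorem 3.3

Theorem 3.1 and Lemma A.3 give $\rho_i(G)\le|W_i|$.

Let $q\in W_i\setminus\{i\}$, and take an extreme $A$ with $i$ and $q$ in its support. The nonzero off-diagonal entries of $A$ form a connected graph on its support, since otherwise $A$ would split into blocks. Let $i=v_0,\ldots,v_m=q$ be a shortest path in that graph. The submatrix with rows $v_0,\ldots,v_{m-1}$ and columns $v_1,\ldots,v_m$ is triangular with nonzero diagonal. Hence
$$\operatorname{rank}A\ge m\ge\operatorname{dist}(i,q).$$
Since $A$ is extreme and anchored at $i$, this gives the lower bounds on both $\operatorname{ord}(G)$ and $\rho_i(G)$.

The set $W_i$ lies in the ball of radius $D(G)$ about $i$, which gives the last inequality. For the equivalence, note that each prime component lies in some $W_i$, and that $D(G)$ is less than the size of the largest prime component. ∎

### A.5 Proof of Proposition 3.2

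Assume the condition, and put $\Theta'=\Theta_{G'}(S)$. For each component $U$ of $G$, form the Schur complement
$$\Gamma_U=\Theta'_{UU}-\Theta'_{UU^c}(\Theta'_{U^cU^c})^{-1}\Theta'_{U^cU}.$$
The inverse in this formula is block diagonal over the components of $G'-U$. The condition therefore implies that $\Gamma_U$ vanishes at the non-edges of $G$. Moreover, $\Gamma_U^{-1}=((\Theta')^{-1})_{UU}$ agrees with $S$ on the diagonal and on the edges of $G$ in $U$. By (2), the $\Gamma_U$ are the diagonal blocks of $\Theta_G(S)$. Since $\Gamma_U\preceq\Theta'_{UU}$, the trace inequality follows.

Conversely, suppose $a,b\in U$ violate the condition. Let $a=v_0,\ldots,v_m=b$ be a shortest path in $G$, so that $m\ge2$, and put $i=v_1$. Together with the violating path, it forms a cycle in $G'$. Define $S$ by
$$x^TS^{-1}x=\|x\|^2+\sum_{jk\text{ on the cycle}}w_{jk}(x_j-x_k)^2,$$
where $w_{jk}=1$ on the two edges at $i$ and $w_{jk}=\lambda>0$ on the others. Then $\Theta_{G'}(S)=S^{-1}$, and its $(i,i)$ entry is $3$.

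Let $X\sim\mathcal N_p(0,S)$. The path $v_0,\ldots,v_m$ is induced in $G$, and each other variable in $U$ is independent of all the rest. By (2), the block of $\Theta_G(S)$ on the path is the fit of the path model. The formula for decomposable models [12] gives
$$\Theta_G(S)_{ii}=\frac1{\operatorname{Var}(X_i\mid X_{v_0})}+\frac1{\operatorname{Var}(X_i\mid X_{v_2})}-\frac1{\operatorname{Var}(X_i)}.$$

We have $X_i=(X_{v_0}+X_{v_2})/3+\xi$, where $\xi$ has variance $1/3$ and is independent of the other coordinates. The vertices $v_0$ and $v_2$ are joined by a path of edges of weight $\lambda$. So $\operatorname{Var}(X_{v_0}-X_{v_2})\to0$ as $\lambda\to\infty$, and both conditional variances tend to $1/3$.

Since $\mathbf 1^TS^{-1}\mathbf 1=p$, the Cauchy–Schwarz inequality gives $\operatorname{Var}(X_{v_0}+X_{v_2})\ge4/p$. Thus $\operatorname{Var}(X_i)\ge1/3+4/(9p)$, and $\Theta_G(S)_{ii}>3$ for large $\lambda$. The rescaling (5) now violates the trace inequality. ∎

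### A.6 Proof of Proposition 4.1

For chordal $G$, every element of $\mathcal P_G$ is a sum of matrices $zz^T$ with $z$ supported on a clique [1]. Let $k$ be the number of maximal cliques containing $i$.

If $A$ is anchored at $i$, every nonzero vector $z$ in its range that is supported on a clique has $z_i\ne0$. Hence each clique supports at most a line of the range, and only cliques containing $i$ support one. These lines span the range, so $\operatorname{rank}A\le k$.

Conversely, let $A=\sum_C\mathbf 1_C\mathbf 1_C^T$, where $C$ runs over the maximal cliques containing $i$. Fix a clique tree, that is, a tree on the maximal cliques in which those containing any given vertex form a subtree [12].

Consider a vector $z=\sum_C\alpha_C\mathbf 1_C$ with at least two nonzero coefficients. Take the smallest subtree containing the cliques with $\alpha_C\ne0$, and choose two of its leaves. Each of these leaves contains a vertex missing from its neighbor in the subtree. That vertex lies in no other clique of the subtree, so $z$ is nonzero there. The two vertices obtained belong to cliques in disjoint parts of the clique tree, so they are distinct and non-adjacent.

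It follows that the vectors $\mathbf 1_C$ are linearly independent, and that their multiples are the only vectors in $\operatorname{range}A$ supported on a clique. Every $B\in\mathcal P_G$ with $B\preceq A$ is thus a nonnegative combination of the $\mathbf 1_C\mathbf 1_C^T$. So $A$ is anchored at $i$ and has rank $k$, and Theorem 3.1 applies. ∎

### A.7 Proof of Proposition 4.2

The graph $G-i$ has an edge $jk$. The range of a matrix anchored at $i$ meets the span of $e_j$ and $e_k$ only in $0$. Its dimension is therefore at most $p-2$.

For the lower bound we use the theorem of Lovász, Saks and Schrijver [15], which Ben-David [3] applied to the existence of the maximum likelihood estimator. It states that a $d$-connected graph on $p$ vertices admits vectors $u_1,\ldots,u_p\in\mathbb R^{p-d}$ such that any $p-d$ of them are linearly independent and non-adjacent vertices receive orthogonal vectors.

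Their Gram matrix $A$ lies in $\mathcal P_G$ and has rank $p-d$. A nonzero vector in its range has the form $(u_j^Tw)_j$ with $w\ne0$, so it has at least $d+1$ nonzero entries.

Suppose $0\ne B\in\mathcal P_G$, $B\preceq A$ and $B_{ii}=0$. As $G$ is connected, there is an edge $jk$ with $B_{jj}>0$ and $B_{kk}=0$. The $j$th column of $B$ is then a nonzero vector in $\operatorname{range}A$ supported on the $d$ vertices of $N[j]\setminus\{k\}$. This is impossible, so $A$ is anchored at $i$, and Theorem 3.1 applies. ∎
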